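# Worst-Case Growth of Variable Rebalanced Portfolios: A Square Root Law for Markets with Many Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best variable rebalanced portfolio of order $r$ holds, in every period, the portfolio that is optimal for the next $r$ periods. It was proposed as a benchmark for nonstationary markets, in place of the best constant rebalanced portfolio. We ask how far the new benchmark can fall behind the old one.

For at least $2r$ stocks with unrestricted price relatives, the worst-case loss of logarithmic growth per period equals the value of a convex program in $r$ variables, and this value is $\frac12\log r+O(1)$. If the price relatives of these stocks differ within each period by at most a factor $\kappa$, the loss is within $3/2$ of $\min\{\log\kappa,\frac12\log r\}$. When $\kappa$ is fixed and both the window and the number of stocks grow, the loss tends to $\log\kappa$, the largest loss that any strategy can have. This last statement also holds for the realizable portfolio that uses the previous $r$ periods. In contrast, the benchmark loses at most $1$ in horse race markets, and $O(m)$ in any market with $m$ stocks. The exact dependence on $m$ remains open.

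KEYWORDS: variable rebalanced portfolios, moving window, optimal growth, worst-case analysis, convex programming

## 1 Introduction

This paper concerns the benchmarks by which investment rules are judged when no statistical model of prices is assumed. Since Cover [1], the usual benchmark has been the best constant rebalanced portfolio, chosen with hindsight. Gaivoronski and Stella [5] argued that it is poorly suited to a changing market, and proposed one that is optimized over a window sliding ahead of the investor. They also introduced a realizable counterpart with a trailing window, which beat the best constant rebalanced portfolio in their experiment with four stocks. They left the theory of both portfolios for later work.

One expects the new benchmark to be the more demanding, since it knows the future and is free to change. If its window always extended to the end of the horizon, it would indeed earn at least as much as the old one. This is the "be the leader" lemma [7] read backwards in time. We determine how badly this property fails for a window of fixed length.

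We first fix notation. There are $m\ge2$ stocks, and portfolios are points of the simplex $X\subset\mathbb R^m$. In period $t$ the market reveals a nonzero vector $z^t\ge0$ of price relatives, and portfolio $x$ multiplies wealth by $z^t\cdot x$. The market has *spread* $\kappa\ge 1$ if $\max_i z^t_i\le\kappa\min_i z^t_i$ for all $t$. The value $\kappa=\infty$ imposes no restriction. The best constant rebalanced portfolio (BCRP) earns

$$S_n^*=\max_{x\in X}\prod_{t=1}^n z^t\cdot x .$$

A *window* is a set $W$ of $r$ consecutive periods. A *leader* of $W$ is a maximizer of $\sum_{s\in W}\log z^s\cdot x$ over $X$.

**Definition 1 (Variable rebalanced portfolios [5]).** The *best variable rebalanced portfolio* (BVRP) holds a leader of $\{t,\dots,t+r-1\}$ in each period $t\le n-r+1$, and keeps the last of these leaders until period $n$. Its wealth is $S_n^r$. The *successive variable rebalanced portfolio* (SVRP) holds a leader of $\{t-r,\dots,t-1\}$ in each period $t>r$. Before that it starts from the uniform portfolio and optimizes over the available past.

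**Definition 2 (Worst-case loss).** The worst-case loss of the BVRP is

$$\Lambda(m,r,\kappa)=\limsup_{n\to\infty}\ \frac1n\,\sup\,\log\frac{S_n^*}{S_n^r},$$

where the supremum is over markets with $m$ stocks and spread $\kappa$. The same quantity for the SVRP is denoted by $\Lambda^{\rm s}(m,r,\kappa)$.

Both losses lie in $[0,\log\kappa]$. Both are nondecreasing in $\kappa$, and also in $m$ because stocks can be duplicated. Our bounds hold for every choice among tied leaders.

The loss is positive already for $r=2$. Take cash, with price relative $1$, and three stocks that run through the cycle $\frac34,\frac32,0$ in its three different phases. By Lemma 1 below, the best two-period plan is always to buy the stock that is about to return $\frac34$ and then $\frac32$. One period later the plan is revised and the stock is sold. Thus an investor who sees two periods ahead loses a quarter of his wealth in every period, while cash loses nothing.

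The optimality conditions give the immediate bound $\Lambda\le\log r$. Our main result is that the true coefficient is one half:

$$\Big|\Lambda(m,r,\kappa)-\min\{\log\kappa,\tfrac12\log r\}\Big|\le\tfrac32\qquad\text{for }m\ge2r. \tag{1}$$

In particular, a strategy that matches the BVRP need not be universal in the sense of [1].

Section 2 reduces the problem to a convex program and proves (1). Section 3 treats an arbitrary number of stocks, the SVRP, and horse race markets. Section 4 shows that centering the window changes the exponent but does not remove the loss, and lists open questions.

The closest earlier results concern realizable rules with linear rewards. Zapechelnyuk [11] showed that better-reply dynamics with bounded recall can have nonvanishing regret. Schneider and Vodrahalli [9] proved that every mean-based algorithm run on a trailing window has regret at least $1/18-o(1)$ per round on some instance with two actions and rewards in $[0,1]$. For logarithmic rewards and many stocks, we replace a fixed fraction of the reward range by the whole range. We also allow the window to see the future, and in that case prove a matching upper bound.

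Without a window, following the leader has logarithmic regret for fixed $m$ and finite $\kappa$ [6]. Other methods of adapting to change, with regret guarantees, appear in [10, 12]. We know of no earlier worst-case comparison of the BVRP with the BCRP.

Two of our techniques have precedents. Expressing a worst case as a convex program whose feasible points can be turned into instances is in the spirit of performance estimation [3]. Linearizing a nonlocal energy at a power function is in the spirit of the proofs of sharp fractional Hardy inequalities [4].

## 2 Worst-case loss of the best variable rebalanced portfolio

We begin with the classical Kuhn–Tucker conditions for log-optimal portfolios [2, Chapter 16].

**Lemma 1.** *A portfolio $\hat x$ is a leader of $W$ if and only if $z^s\cdot\hat x>0$ for $s\in W$ and*

$$\sum_{s\in W}\frac{z^s\cdot x}{z^s\cdot\hat x}\le r\qquad\text{for all }x\in X. \tag{2}$$

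*It suffices to check (2) on single stocks. The numbers $z^s\cdot\hat x$, $s\in W$, are the same for all leaders.*

**Proof.** Inequality (2) is the first-order condition for a concave maximization, and it is linear in $x$. The last statement follows from strict concavity of the logarithm. $\diamond$

All the lower bounds of this section and the next, apart from the horse race example, use markets of the following kind.

**Definition 3 (Rotating market).** Take numbers $\psi_0,\dots,\psi_{r-1}>0$, $\varepsilon\ge0$, $q>0$ and positive integers $b,M$ with $Mb\ge2r-1$. There are $M+1$ stocks.

1. Stock $0$ has price relative $q$ in every period.
2. Stock $j\in\{1,\dots,M\}$ has an *active interval* of $r$ periods starting at every time congruent to $jb$ modulo $Mb$. On it, its price relatives are $\psi_0,\dots,\psi_{r-1}$ in this order. At all other times its price relative is $\varepsilon$.

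A window meets at most one active interval of each stock.

For use in Section 4 we let the current period occupy any position $p\in\{0,\dots,r-1\}$ in the window. Let $\Lambda_p$ be the worst-case loss of the portfolio that holds in period $t$ a leader of the window starting at $t-p$. Near the ends of the horizon it uses the nearest window contained in $\{1,\dots,n\}$. Thus $\Lambda_0=\Lambda$.

Let $P_r$ be the convex set of vectors $(\ell_0,\dots,\ell_{r-1})$ satisfying

$$\sum_{v=0}^{r-1}e^{\ell_v}\le r, \tag{3}$$

$$\sum_{v=0}^{r-1-a}e^{\ell_v-\ell_{v+a}}\le r,\qquad \sum_{v=0}^{r-1-a}e^{\ell_{v+a}-\ell_v}\le r,\qquad a=1,\dots,r-1. \tag{4}$$

Put $\lambda_{r,p}=\sup\{\ell_p:\ell\in P_r\}$. Since $0\in P_r$ and (3) holds, $0\le\lambda_{r,p}\le\log r$.

**Theorem 1.** *For all $m$ and $\kappa$ we have $\Lambda_p(m,r,\kappa)\le\lambda_{r,p}$. Equality holds if $m\ge2r$ and $\kappa=\infty$.*

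**Proof.**

1. Take a market of length $n\ge r$, with BCRP $x^*$. Append $r-1$ periods with $z=(1,\dots,1)$ and extend the result periodically, with period $N=n+r-1$. Choose periodically a leader $x^t$ of the window starting at $t$, and put

$$L_t(v)=\log\frac{z^{t+v}\cdot x^*}{z^{t+v}\cdot x^t},\qquad \ell_v=\frac1N\sum_{t=1}^N L_t(v),\qquad 0\le v<r.$$

These numbers are finite. Applying (2) to $x^t$ with $x=x^*$ gives $\sum_v e^{L_t(v)}\le r$. Applying it with $x=x^{t+a}$, for any integer $a$, and keeping only the periods common to both windows gives

$$\sum_{v:\ 0\le v,\,v-a<r}\exp\big(L_t(v)-L_{t+a}(v-a)\big)\le r .$$

Average these inequalities over $t$. By periodicity and Jensen's inequality, $\ell\in P_r$. Hence

$$\log S_n^*-\sum_{t=1}^n\log z^t\cdot x^{t-p}=N\ell_p\le N\lambda_{r,p}.$$

The actual portfolio earns $z^t\cdot x^{t-p}$ except in $r-1$ periods at the ends of the horizon. In each of those it holds a leader of a window containing $t$, so by (2) it earns at least $z^t\cdot x^{t-p}/r$. Its total loss is therefore at most $N\lambda_{r,p}+(r-1)\log r$. Divide by $n$ and let $n\to\infty$.

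2. Conversely, given $\ell\in P_r$, take the rotating market with $\psi_v=e^{-\ell_v}$, $\varepsilon=0$, $q=1$, $b=1$ and $M=2r-1$. Every window is an active interval of some stock $j$. For the portfolio concentrated on $j$, condition (2) against stock $0$ is (3). Against any other stock it is one of the inequalities (4). So this portfolio is a leader. Away from the ends of the horizon the investor earns $e^{-\ell_p}$ per period, while stock $0$ earns $1$. $\diamond$

The example in the introduction is this construction for $r=2$, and it attains $\lambda_{2,0}=\log\frac43$.

To estimate the value of the program we need two auxiliary results. Throughout, we write

$$\Gamma(d)=e^d+e^{-d}-2 .$$

This function is even, convex, and increasing on $[0,\infty)$. The first lemma supplies nearly extremal price relatives. They grow like the square root of the distance from the ends of the window.

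**Lemma 2.** *Let $\beta\ge0$, $0<A\le r/2$ and $H=\beta+A$. Put*

$$\varphi(y)=\sqrt{\min\{\beta+y,H\}},\qquad \psi_v=\varphi\big(1+\min\{v,r-1-v\}\big).$$

*Then*

$$\sum_{v=0}^{r-1-a}\frac{\psi_{v+a}}{\psi_v}+\sqrt\beta\,\sum_{v=0}^{a-1}\frac1{\psi_v}\le r,\qquad a=0,\dots,r, \tag{5}$$

$$\sum_{v=0}^{r-1}\frac1{\psi_v}\le\frac{r+2A}{\sqrt H}. \tag{6}$$

**Proof.** The sequence $\psi$ is symmetric, so the first sum in (5) is unchanged if all its terms are inverted. It therefore equals

$$r-a+\frac12\sum_{v=0}^{r-1-a}\Gamma\Big(\log\frac{\psi_{v+a}}{\psi_v}\Big).$$

Here the terms with indices $v$ and $r-1-a-v$ are equal. For $v\le(r-1-a)/2$ we have $\varphi(v+1)=\psi_v\le\psi_{v+a}\le\varphi(v+1+a)$. Since $\log\varphi$ is concave, the ratio $\varphi(y+a)/\varphi(y)$ is nonincreasing in $y$. So the first sum in (5) is at most $r-a+I(a)$, where

$$I(a)=\int_0^\infty\Gamma\Big(\log\frac{\varphi(y+a)}{\varphi(y)}\Big)dy .$$

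Put $a'=\min\{a,A\}$, so that $I(a)=I(a')$. Removing the truncation at $H$ can only increase the ratio. Hence

$$I(a)\le\int_\beta^\infty\Big(\sqrt{\tfrac{y+a'}{y}}+\sqrt{\tfrac{y}{y+a'}}-2\Big)dy
=\Big[2\sqrt{y(y+a')}-2y\Big]_\beta^\infty=\int_0^{a'}\Big(1-\frac{\sqrt\beta}{\varphi(y)}\Big)dy .$$

The last integrand is nonnegative and nondecreasing. Because $A\le r/2$, we have $\psi_v=\varphi(v+1)$ for $v<\lceil a'\rceil$. Thus $I(a)\le\sum_{v<a}(1-\sqrt\beta/\psi_v)$, which proves (5).

For (6), we have

$$\sum_v\Big(\frac1{\psi_v}-\frac1{\sqrt H}\Big)\le2\int_0^A\Big(\frac1{\varphi(y)}-\frac1{\sqrt H}\Big)dy=\frac{2(\sqrt H-\sqrt\beta)^2}{\sqrt H}\le\frac{2A}{\sqrt H}.\qquad\diamond$$

The second lemma turns the constraints into a smoothness condition that holds at every scale.

**Lemma 3.** *Let $r\ge3$, $R=r-1$ and $\ell\in P_r$. Let $\ell(\cdot)$ be the piecewise linear function on $[0,R]$ with $\ell(v)=\ell_v$. Then $\int_0^Re^{\ell(y)}dy\le r$, and*

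$$T_a:=\sum_{v=0}^{R-a}\Gamma(\ell_v-\ell_{v+a})\le2a\qquad\text{for integers }0\le a\le r, \tag{7}$$

$$\int_0^{R-a}\Gamma\big(\ell(y)-\ell(y+a)\big)dy\le2\min\{a,a^2\}\qquad\text{for real }0<a\le R. \tag{8}$$

**Proof.** The first claim follows from (3) and convexity of the exponential. Adding the two inequalities (4) gives (7).

Let $\sigma(y)=\ell_{\lfloor y\rfloor}$ on $[0,r)$. For $a=k+\theta$ with $k$ an integer and $0\le\theta<1$,

$$\int_0^{r-a}\Gamma\big(\sigma(y)-\sigma(y+a)\big)dy=(1-\theta)T_k+\theta T_{k+1}\le2a .$$

Since $\ell(y)=\int_y^{y+1}\sigma$, Jensen's inequality bounds the left side of (8) by $2a$.

For $a\le1$, the difference $\ell(y+a)-\ell(y)$ is $a$ times the average of $\ell'$ over $[y,y+a]$. The power series of $\Gamma$ shows that $\Gamma(ad)\le a^2\Gamma(d)$. By Jensen's inequality again, the left side of (8) is at most $a^2\int_0^R\Gamma(\ell')=a^2T_1\le2a^2$. $\diamond$

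We can now prove the main result.

**Theorem 2 (Square root law).** *Let $r\ge1$ and $1\le\kappa\le\infty$.*

1. *If $m\ge2r$, then $\Lambda(m,r,\kappa)\ge\min\{\log\kappa,\frac12\log r\}-\frac32$.*
2. *For every $m$, $\Lambda(m,r,\kappa)\le\min\{\log\kappa,\ \frac12\log r+\frac32\}$.*

**Proof.**

1. We may assume $\kappa>1$. Apply Lemma 2 with $A=r/2$ and $\beta=A/(\kappa^2-1)$, where $\beta=0$ if $\kappa=\infty$. Take the rotating market with these $\psi_v$ and

$$b=1,\qquad M=2r-1,\qquad\varepsilon=\sqrt\beta,\qquad q=r\Big/\sum_v\psi_v^{-1}.$$

All price relatives lie in $[\sqrt\beta,\sqrt H]$, so the market has spread $\kappa$. By (5), the symmetry of $\psi$ and the choice of $q$, the stock whose active interval is the window satisfies (2).

The BVRP therefore earns $\psi_0\le\sqrt{\beta+1}$ per period, apart from the last $r-1$ periods. By (6), stock $0$ earns $q\ge\sqrt H/2$. Finally,

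$$\frac{\beta+1}{H}\le\frac1{\kappa^2}+\frac2r\le\frac3{\min\{\kappa^2,r\}} .$$

The loss is thus at least $\frac12\log\min\{\kappa^2,r\}-\log(2\sqrt3)$, and $\log(2\sqrt3)<\frac32$.

2. By Theorem 1 it suffices to show that $\ell_0\le\frac12\log r+\frac32$ on $P_r$. For $r\le2$ this follows from (3). Let $r\ge3$, $R=r-1$ and $Y=R/2$.

*Symmetrization.* Inequality (4) with $a=1$ and the inequality of arithmetic and geometric means give $\ell_0-\ell_R\le R\log(1+1/R)\le1$. The set $P_r$ is convex and invariant under reversal of the indices. So we may replace $\ell_v$ by $(\ell_v+\ell_{R-v})/2$, which lowers $\ell_0$ by at most $\frac12$. From now on $\ell$ is symmetric.

*An energy bound.* By symmetry and (8), for $a\le Y$ we have $\int_0^{Y-a}\Gamma(\ell(w)-\ell(w+a))\,dw\le\min\{a,a^2\}$. Integration against $da/a^2$ gives

$$\iint_{0<w<y<Y}\frac{\Gamma(\ell(w)-\ell(y))}{(y-w)^2}\,dw\,dy\le1+\log Y .$$

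Substitute $w=uy$ and discard the region $y<1$:

$$\int_0^1\frac{du}{(1-u)^2}\int_1^Y\Gamma\big(\ell(uy)-\ell(y)\big)\frac{dy}y\le1+\log Y. \tag{9}$$

*Linearization.* For each $u$, bound $\Gamma$ from below by its tangent at $\frac12\log\frac1u$:

$$\Gamma(d)\ge\frac{(1-\sqrt u)^2}{\sqrt u}+\frac{1-u}{\sqrt u}\Big(d-\frac12\log\frac1u\Big).$$

We use the following three identities:

$$\int_0^1\frac{du}{\sqrt u\,(1+\sqrt u)^2}=1,\qquad\int_0^1\frac{\log(1/u)}{\sqrt u\,(1-u)}\,du=\frac{\pi^2}2,$$

$$\int_1^Y\big(\ell(uy)-\ell(y)\big)\frac{dy}y=\int_u^1\big(\ell(y)-\ell(Yy)\big)\frac{dy}y. \tag{10}$$

The first identity makes the constant term of the tangent cancel $\log Y$ in (9), and this is what selects the exponent $\frac12$. We obtain

$$\int_0^1\frac{du}{\sqrt u\,(1-u)}\int_u^1\big(\ell(y)-\ell(Yy)\big)\frac{dy}y\le1+\frac{\pi^2}4\log Y. \tag{11}$$

Let $\alpha$ run over $\frac12,\frac32,\frac52,\dots$, so that $1/(\sqrt u(1-u))=\sum_\alpha u^{\alpha-1}$. The weights $w_\alpha=2/(\pi^2\alpha^2)$ sum to $1$. Let $\xi$ be a random variable on $(0,1)$ with density $\sum_\alpha w_\alpha\,\alpha y^{\alpha-1}$. Since $\ell$ is bounded, we may change the order of integration in (11). This gives

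$$\mathbf E\,\ell(\xi)-\mathbf E\,\ell(Y\xi)\le\frac12\log Y+\frac2{\pi^2}. \tag{12}$$

*The two expectations.* By symmetry, the term $\Gamma(\ell_0-\ell_1)$ occurs twice in $T_1\le2$. As $\Gamma(1)>1$, it follows that $|\ell_0-\ell_1|\le1$. Moreover $\mathbf E\xi=\frac2{\pi^2}\sum_\alpha\frac1{\alpha(\alpha+1)}=\frac4{\pi^2}$. Hence

$$\mathbf E\,\ell(\xi)\ge\ell_0-\frac4{\pi^2}. \tag{13}$$

For a probability density $\rho$ on $(0,1)$ and a bounded function $g$, Jensen's inequality gives

$$\int\rho g\le\log\int e^g+\int\rho\log\rho. \tag{14}$$

Apply this with $g(y)=\ell(Yy)$ and $\rho(y)=\alpha y^{\alpha-1}$. By Lemma 3 and symmetry, $\int e^g\le r/R$. Also $\int\rho\log\rho=\log\alpha-1+1/\alpha$. This equals $1-\log2$ for $\alpha=\frac12$ and is at most $\log\alpha$ for the other values of $\alpha$.

The function $y^{-2}\log y$ is unimodal on $[1,\infty)$, with integral $1$ and maximum $1/(2e)$. Its sum over $\alpha\ge\frac32$ is therefore at most $1+1/(2e)$. Consequently

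$$\mathbf E\,\ell(Y\xi)\le\log\frac rR+\frac2{\pi^2}\Big(4(1-\log2)+1+\frac1{2e}\Big)<\log\frac rR+\frac12. \tag{15}$$

Combine (12), (13) and (15), and add the $\frac12$ lost in symmetrization. The original $\ell_0$ is at most

$$\frac12\log r+\frac12\log\frac r{2R}+1+\frac6{\pi^2}.$$

Since $r/(2R)\le\frac34$, this is less than $\frac12\log r+\frac32$. $\diamond$

## 3 Successive variable rebalanced portfolios and markets with fewer stocks

The construction above uses one stock for each position of the window. We now allow the window to be arbitrarily long compared with the number of stocks. The leader then has to be controlled without being computed, and the same argument covers the realizable portfolio.

**Theorem 3.** *Let $\mu=\min\{m,r\}$.*

1. *If $\mu\ge100\kappa^2$, then both $\Lambda(m,r,\kappa)$ and $\Lambda^{\rm s}(m,r,\kappa)$ are at least $\log\kappa-15\kappa/\sqrt\mu$.*
2. *For all $m$, $r$ and $\kappa$, both are at least $\min\{\log\kappa,\frac12\log\mu\}-4$.*

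**Proof.**

1. Put

$$\eta=\frac\kappa{\sqrt\mu}\le\frac1{10},\qquad b=\Big\lceil\frac{2r}{m-1}\Big\rceil\le\frac{5r}\mu,\qquad\beta=\frac b\eta,\qquad H=\kappa^2(1-\eta)^2\beta .$$

If $H\le\beta$, then $\log\kappa\le-\log(1-\eta)<15\eta$ and there is nothing to prove. Otherwise $0<A=H-\beta\le5\eta r\le r/2$, so Lemma 2 applies. Take the rotating market with its $\psi_v$, with this $b$, and with

$$M=m-1,\qquad\varepsilon=(1-\eta)\sqrt\beta,\qquad q=\big(r-2\eta\sqrt{\beta H}\big)\Big/\sum_v\psi_v^{-1}.$$

We have $2\eta\sqrt{\beta H}\le2\kappa b\le\eta r$. By (6),

$$\frac q{(1+2\eta)\sqrt\beta}\ge\frac{\kappa(1-\eta)^2}{(1+10\eta)(1+2\eta)}\ge\kappa e^{-15\eta}. \tag{16}$$

If $q<\varepsilon$, then (16) shows that the claimed bound is negative. So assume $q\ge\varepsilon$. All price relatives then lie in $[\varepsilon,\sqrt H]$, and the market has spread $\kappa$.

Fix a window $W=\{s,\dots,s+r-1\}$ with a leader $\hat x$. Let $t=s$ in the case of the BVRP and $t=s+r$ in the case of the SVRP. Define the slack of stock $j$ by

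$$g_j=r-\sum_{v=0}^{r-1}\frac{z_j^{s+v}}{\psi_v}.$$

We claim that every stock satisfies

$$z_j^t\le\varphi(1)+\frac{g_j}{2\eta\sqrt\beta}. \tag{17}$$

For stock $0$ this holds because $g_0=2\eta\sqrt{\beta H}$ and $q\le\sqrt H$.

Let $j\ge1$. Since $Mb\ge2r$, at most one active interval of $j$ meets $W\cup\{t\}$. Let $a\le r$ be the absolute value of its displacement from $W$, and put $a=r$ if there is no such interval. By (5) and the symmetry of $\psi$,

$$g_j\ge\eta\sqrt\beta\,\sum_{v<a}\psi_v^{-1}.$$

On the other hand, $z_j^t\le\varphi(a+1)$. Since $\varphi$ is concave, $\varphi'\le1/(2\varphi)$ and $\psi_v\le\varphi(v+1)$, we get

$$\varphi(a+1)-\varphi(1)\le\frac12\sum_{v<a}\psi_v^{-1}.$$

This proves (17).

Some stock $i$ has an active interval starting at $s+a$ with $0\le a<b$. For this stock

$$\sum_{v=0}^{r-1}\log\frac{\psi_v}{z_i^{s+v}}=\sum_{v=r-a}^{r-1}\log\frac{\psi_v}\varepsilon\le b\log\frac{\sqrt{1+\eta}}{1-\eta}\le\frac52\,b\eta .$$

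The leader does at least as well on $W$ as stock $i$. Using $\log y\le y-1$, we obtain

$$-\frac52\,b\eta\le\sum_{v=0}^{r-1}\log\frac{z^{s+v}\cdot\hat x}{\psi_v}\le-\sum_j\hat x_jg_j .$$

Together with (17) and $1/\beta\le b/\beta=\eta$, this yields

$$z^t\cdot\hat x\le\sqrt{\beta+1}+\frac{5b}{4\sqrt\beta}\le(1+2\eta)\sqrt\beta .$$

This estimate covers all but at most $r$ periods of the horizon. Stock $0$ earns $q$ in every period, so (16) proves the first statement.

2. If $\mu<100$, the bound is negative. Otherwise apply the first statement with $\min\{\kappa,\sqrt\mu/10\}$ in place of $\kappa$, and note that $\log10+\frac32<4$. $\diamond$

Thus for fixed $\kappa$ both losses tend to $\log\kappa$ as $m$ and $r$ tend to infinity, at any relative speed. In the limit the investor earns the smallest possible price relative in every period, while one fixed stock earns the largest.

The next theorem shows that many stocks are needed for the loss to grow with $r$.

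**Theorem 4.** *Let $B=2^mm(m+1)$. For all $r$ and $\kappa$,*

$$\Lambda(m,r,\kappa)\le2\log B+2,\qquad\Lambda^{\rm s}(m,r,\kappa)\le2\log B+2+\frac{2^m\log\kappa}r .$$

**Proof.** Rescale each period so that $\max_iz_i^t=1$. Then $S_n^*\le1$. Let $x^t$ be the portfolio held in period $t$. For $k>0$, call $t$ *$k$-bad* if $z^t\cdot x^t\le e^{-k}$, and call $\{i:x_i^t\ge e^{-k/2}\}$ its *type*.

Suppose that $s$ and $t$ are $k$-bad and have the same type. Then $z_i^s\le e^{-k/2}$ for all $i$ in this type, and $x_i^t<e^{-k/2}$ for all other $i$. Hence $z^s\cdot x^t\le(m+1)e^{-k/2}$. Apply (2) to $x^t$, with $x$ the uniform portfolio. It shows that the window used in period $t$ contains at most $m(m+1)re^{-k/2}$ such periods $s$.

For the BVRP, split the first $n-r$ periods into blocks of length $r$, the last block possibly shorter. Within a block, the window of the first $k$-bad period of a given type contains all the others of that type. So a block has at most $Bre^{-k/2}$ periods that are $k$-bad. Its contribution to $-\log S_n^r$ is at most

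$$r\int_0^\infty\min\{1,Be^{-k/2}\}\,dk=r(2\log B+2).$$

The last $r$ periods contribute at most $r\log m$.

For the SVRP we may assume $\kappa<\infty$ and ignore the first $r$ periods. In each block use the last $k$-bad period of each type. Its window contains the others, so the count increases by at most $2^m$. No period is $k$-bad for $k>\log\kappa$, which gives the additional term. $\diamond$

A *horse race* is a market in which each $z^t$ has exactly one nonzero coordinate. Horse races are the worst case for the minimax problem of tracking the BCRP [8]. For the present problem they are far from the worst case.

**Theorem 5.** *In every horse race, $S_n^*\le e^nS_n^r$ for all $m$ and all $n\ge r$. The base $e$ cannot be replaced by a smaller constant independent of $m$ and $r$.*

**Proof.** We may take each $z^t$ to be a unit vector. A leader is then the vector of winning frequencies in its window. On the last $r$ periods the BVRP earns at least as much as any constant portfolio. Split the other periods into at most $n/r$ blocks of length at most $r$.

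Consider a block of length $L$ in which stock $i$ wins $N_i$ times. Each window contains the remainder of the block. So on this block the BVRP earns at least

$$\frac{\prod_iN_i!}{r^L}\ge e^{-L}\Big(\frac Lr\Big)^L\prod_i\Big(\frac{N_i}L\Big)^{N_i}\ge e^{-r}\prod_i\Big(\frac{N_i}L\Big)^{N_i}.$$

The last product is the most that a constant portfolio can earn on the block. This proves the inequality.

For sharpness, let $r=(m-1)b$ and let the stocks win in turn, each for $b$ consecutive periods. When $j$ periods of a run remain, the BVRP earns $j/r$. The uniform portfolio earns $1/m$. The loss per period is at least $\log(r/m)-b^{-1}\log b!$, which tends to $1+\log(1-1/m)$ as $b\to\infty$. $\diamond$

## 4 Centered windows and directions for further research

One might blame the loss on the fact that the current period lies at the edge of its window. The natural remedy is a window that extends equally far into the past and the future. It only lowers the exponent.

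**Theorem 6.** *Let $c\approx0.416$ be the root in $(0,1)$ of $\pi c\tan(\pi c/2)=1$. If $r=2k+1\ge3$ and $m\ge2r$, then*

$$\Lambda_k(m,r,\infty)=c\log r+O(1),$$

*where the implied constant is absolute.*

**Proof.** By Theorem 1 we have to estimate $\lambda_{r,k}$. Put

$$K(u)=\frac1{(1-u)^2}+\frac1{(1+u)^2}=2\sum_{j\text{ odd}}ju^{j-1}.$$

Termwise integration and the partial fraction expansion of the tangent give

$$\int_0^1\Gamma(c\log u)K(u)\,du=\sum_{j\text{ odd}}\frac{4c^2}{j^2-c^2}=\pi c\tan\frac{\pi c}2=1. \tag{18}$$

1. For the lower bound take $\ell_{k+j}=C-c\log(|j|+1)$ for $|j|\le k$, with $C$ chosen to give equality in (3). Then $\ell_k=C=c\log r+O(1)$. By symmetry, both sums in (4) equal $r-a+T_a/2$, with $T_a$ defined as in (7). So it suffices to show that $T_a\le2a$.

Pairs $(j,j+a)$ with $j\ge0$ contribute to $T_a$ at most

$$\int_0^\infty\Gamma\Big(c\log\frac{y+a}y\Big)dy=a\int_0^1\frac{\Gamma(c\log u)}{(1-u)^2}\,du,$$

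because the integrand on the left is decreasing. Pairs with $j+a\le0$ contribute at most the same amount.

The remaining pairs are $(-i,a-i)$ with $0<i<a$. Their terms are symmetric under $i\mapsto a-i$ and vanish at $i=a/2$. For $i<a/2$ we have $1\le\frac{a-i+1}{i+1}\le\frac{a-i}i$. So these pairs contribute at most

$$2\int_0^{a/2}\Gamma\Big(c\log\frac{a-y}y\Big)dy=2a\int_0^1\frac{\Gamma(c\log u)}{(1+u)^2}\,du .$$

By (18), the total is at most $2a$.

2. For the upper bound take $\ell\in P_r$. Symmetrization does not change $\ell_k$, so we may assume that $g(y)=\ell(k+y)$ is even. Integrating (8) against $da/a^2$ gives

$$\iint_{-k<w<y<k}\frac{\Gamma(g(w)-g(y))}{(y-w)^2}\,dw\,dy\le2+2\log2k .$$

Fold this integral onto $0<w<y<k$ and substitute $w=uy$. We obtain

$$\int_0^1K(u)\,du\int_1^k\Gamma\big(g(uy)-g(y)\big)\frac{dy}y\le1+\log2k .$$

Replace $\Gamma$ by its tangent at $c\log(1/u)$, and put

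$$\omega(u)=K(u)(u^{-c}-u^c),\qquad J=\int_0^1\omega(u)\log\frac1u\,du,\qquad\rho(y)=\frac1{Jy}\int_0^y\omega(u)\,du .$$

Then $0<J<\infty$, and $\rho$ is a probability density on $(0,1)$. Using (18) and the change of variables (10), we find

$$\int_0^1\rho(y)\big(g(y)-g(ky)\big)\,dy\le c\log k+\frac{1+\log2}J .$$

By (7) with $a=1$, we have $g(y)=\ell_k+O(1)$ on $[0,1]$. By Lemma 3, $\int_0^1e^{g(ky)}dy\le r/(r-1)\le\frac32$. The density $\rho$ is $O(y^{-c})$ near $0$ and $O(\log\frac1{1-y})$ near $1$, so $\int\rho\log\rho$ is finite. Inequality (14) now gives $\int\rho(y)g(ky)\,dy\le O(1)$. Hence $\ell_k\le c\log r+O(1)$. $\diamond$

The markets used here are adversarial, and the results say nothing about how often such losses occur in real data. They do show that a guarantee relative to the BVRP cannot replace a guarantee relative to the BCRP. Three questions remain open:

- **Dependence on the number of stocks.** Theorems 3 and 4 place $\sup_r\Lambda(m,r,\infty)$ between $\frac12\log m-4$ and $O(m)$. The uniform portfolio never loses more than $\log m$, and we do not know whether the BVRP can do worse than this.
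- **The additive constant.** Does $\lambda_{r,0}-\frac12\log r$ converge, and to what?
- **Few stocks.** What is the exact loss for two stocks and a given spread?
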